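# Edge condensation and Airy sums for multi-parameter random simplicial complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extreme eigenvalues of the signed and unsigned adjacency matrices of the multi-parameter random simplicial complex $Y_d(n,\mathbf p)$, after discarding the large eigenvalues that correspond to the Perron eigenvalue of a graph.

For $d=2$ and fixed $p_1\in(0,1)$, $p_2\in(0,1]$, we locate both spectral edges and find a phase transition governed by an explicit constant $Z=Z(p_1,p_2)$. If $Z>0$, each extreme eigenvector puts mass $Z$ on a single product of two eigenvectors of the centered adjacency matrix of the underlying graph. The rescaled extreme eigenvalues then converge to the pairwise sums of the points of one Airy$_1$ process, over $i<j$ in the signed case and over $i\le j$ in the unsigned case. If $Z\le0$, this mass vanishes. For random clique complexes the transition occurs at $p_1=0.3308\ldots$

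For every fixed $d\ge2$, we also prove that the extreme eigenvalues stick to the edges of the semicircle law when the expected degree of a $(d-1)$-cell is $\gg\log n$ and $o(n)$.

## 1. Introduction and Background

Random simplicial complexes serve as null models for data with higher-order interactions and as test cases for high-dimensional expansion. Their spectra matter for both purposes. For example, Kahle's vanishing theorem for random clique complexes [8] rests on a spectral gap, obtained by Garland's method [6].

The multi-parameter model $Y=Y_d(n,\mathbf p)$ of Costa and Farber [3] depends on $\mathbf p=(p_1,\dots,p_d)\in(0,1]^d$. Give every $\tau\subseteq[n]$ with $1\le\dim\tau\le d$ an independent Bernoulli variable $\chi_\tau$ of mean $p_\tau:=p_{\dim\tau}$. A set of dimension at most $d$ is a cell of $Y$ when $\chi_\tau=1$ for all its subsets $\tau$ of positive dimension. The choice $\mathbf p=(1,\dots,1,p)$ is the Linial–Meshulam complex, and $\mathbf p=(p,1,\dots,1)$ is the $d$-skeleton of the clique complex of $\mathcal G(n,p)$.

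Most spectral results concern the Linial–Meshulam complex, whose top cells are independent. Gundert and Wagner [7] confined its eigenvalues up to a constant factor. Knowles and Rosenthal [10] proved the semicircle law and found the sharp constant, and Leibzirer and Rosenthal [14] extended the latter to degrees $\gg\log n$. Linear statistics are treated in [9], and the Laplacian in [4].

Adhikari, Kumar and Saha [1] took up the multi-parameter model. They proved the semicircle law when the lower skeleton is dense and $p_d\to0$. Their theorem does not locate individual eigenvalues, and it excludes clique complexes. For the edge of the spectrum in this model, the available tool has been Garland's method, which adds up bounds from the links and loses a constant factor.

In this paper we determine the edge for all dense two-dimensional complexes with $p_1<1$, and for sparse complexes of any fixed dimension above logarithmic degree. The dense case turns out to have two phases. In one of them, an extreme eigenvector of the complex condenses on two eigenvectors of its graph, like a state of two fermions for the signed matrix and of two bosons for the unsigned one. The two matrices then have the same edge location and different fluctuations.

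The closest phenomenon known to us is the transition found by Lee and Schnelli [12] for a Wigner matrix plus an independent diagonal potential. There, an extreme eigenvector puts positive mass on one site once the potential is strong enough. The equation for our edge has the same origin in free subordination. For clique complexes, however, there is no independent noise: the matrix has order $n^2$ rows and is a function of the graph alone.

## 2. Main Results and Proof outlines

We work with ordered $(d-1)$-cells $\sigma=(\sigma_1,\dots,\sigma_d)$. A *move* replaces one entry $u=\sigma_i$ by a vertex $w\notin\sigma$, producing $\sigma'$. Put $A(\sigma,\sigma')=1$ if $\sigma'$ arises from $\sigma$ by a move and $\sigma\cup\sigma'\in Y$, and put $A(\sigma,\sigma')=0$ otherwise. On symmetric functions, $A$ is the unsigned adjacency matrix $A_n$ of [1]. On antisymmetric functions, it is the signed matrix $A_n^+$. We fix one of these two *symmetry classes* and write $A$ for the restriction.

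Let $\partial$ be the incidence matrix from $(d-1)$-cells to $(d-2)$-cells, unsigned or signed according to the class, and let $\rho$ be its rank. The $\rho$ largest eigenvalues of $A$ play the role of the Perron eigenvalue of a graph, and we discard them. The others are denoted by $\lambda_1\ge\lambda_2\ge\dots\ge\lambda_{\min}$, with orthonormal eigenvectors $\Phi_1,\Phi_2,\dots$ Set
$$q=\prod_{j=1}^dp_j^{\binom dj},\qquad r=\prod_{j=1}^dp_j^{\binom{d-1}{j-1}}.$$
A $(d-1)$-cell has expected degree $(n-d)q$, and $r$ is the edge probability in the link of a $(d-2)$-cell.

### 2.1. Main Theorems

We first recall the two results closest to ours.

**Result 1** ([1, Theorem 4]). *If $\liminf p_i>0$ for $i<d$, $p_d\to0$ and $np_d\to\infty$, then the empirical spectral measure of $A/\sqrt{dnq}$ converges in probability to the semicircle law $\mu_{sc}$ on $[-2,2]$.*

**Result 2** ([10, 14]). *For the Linial–Meshulam complex with $np(1-p)\gg\log n$, the retained eigenvalues of $A_n^+$ have modulus at most $(2+o(1))\sqrt{dnp(1-p)}$ with high probability.*

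Now let $d=2$, and fix $p_1\in(0,1)$ and $p_2\in(0,1]$. Let $W$ be the centered adjacency matrix of the graph of $Y$, divided by $\sqrt{np_1(1-p_1)}$. Denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$ and its eigenvectors by $\psi_i$.

**Result 3** ([13, Theorem 1.2]). *For fixed $k$, the vector $(n^{2/3}(\mu_i-2))_{i\le k}$ converges in distribution to the top points $\mathfrak a_1>\dots>\mathfrak a_k$ of the Airy$_1$ process, the edge limit of the GOE. The same holds for $-W$.*

Let $h_1\ge h_2\ge\cdots$ list the sums $\mu_i+\mu_j$, over $i<j$ in the signed class and over $i\le j$ in the unsigned class. Let $\Psi_k$ be the corresponding normalized antisymmetrization, or symmetrization, of $\psi_i\otimes\psi_j$. We regard $\Phi_k$ as a unit vector of $\mathbb R^n\otimes\mathbb R^n$ that vanishes off the edges of $Y$. Define
$$\nu=p_2\sqrt{np_1(1-p_1)},\qquad \kappa=\frac{2(1-p_2)}{p_2(1-p_1)},$$
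and for $\omega\ge4$,
$$g(\omega)=\iint\frac{\mu_{sc}(dx)\,\mu_{sc}(dy)}{\omega-x-y},\qquad z(\omega)=\omega-\frac{1-p_1}{g(\omega)}+\kappa g(\omega).$$
The function $z$ is strictly convex. Put $z_*=\min_{\omega\ge4}z(\omega)$ and $Z=z'(4)$. We shall see that $g(4)=2-\frac{16}{3\pi}$ and $g'(4)=\frac12-\frac2\pi$, so that
$$Z=1-\Big(\frac2\pi-\frac12\Big)\left(\frac{1-p_1}{\big(2-\frac{16}{3\pi}\big)^2}+\kappa\right).\tag{2.1}$$

**Theorem 4.** *Let $d=2$, and fix $p_1\in(0,1)$ and $p_2\in(0,1]$. In either symmetry class, for all fixed $k,l$,*
$$\frac{\lambda_k}{\nu}\to z_*\qquad\text{and}\qquad\langle\Phi_k,\Psi_l\rangle^2\to\max(Z,0)\,\mathbf 1(k=l)$$
*in probability.*

When $Z>0$, the eigenvalues of the complex follow those of the graph to an accuracy finer than their spacing.

**Theorem 5.** *In the setting of Theorem 4, suppose that $Z>0$. There is a bounded deterministic sequence $c_n$, depending on the class, such that for each fixed $k$, with high probability,*
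$$\lambda_k=\nu z(4)+c_n+Z\nu(h_k-4)+O(n^{-3/16}\log^4n).$$
*Consequently, the variables $\frac{n^{2/3}}{Z\nu}(\lambda_k-\nu z(4)-c_n)$ converge jointly in distribution to the decreasing rearrangement of $(\mathfrak a_i+\mathfrak a_j)_{i<j}$ for $A_n^+$, and of $(\mathfrak a_i+\mathfrak a_j)_{i\le j}$ for $A_n$.*

Both theorems also hold at the lower edge. There $\lambda_k$ is the $k$-th largest eigenvalue of $-A$, with none discarded, $W$ is replaced by $-W$, and $c_n$ may change. Substituting $p_2=1$ gives the following.

**Corollary 6.** *For the clique complex of $\mathcal G(n,p)$ with $d=2$ and fixed $p\in(0,1)$, we have $Z>0$ exactly when*
$$p>1-\frac{(2-16/(3\pi))^2}{2/\pi-1/2}=0.3308\ldots$$
*At $p=1/2$ we have $Z=0.2527\ldots$, and with high probability*
$$\lambda_{\min}=-\Big(2-\frac{3\pi}{8(3\pi-8)}\Big)\sqrt n+O(1)=-1.1731\ldots\sqrt n+O(1).$$
*Its fluctuations have order $n^{-1/6}$. Up to a common factor, they converge to $\mathfrak a_1+\mathfrak a_2$ in the signed case and to $2\mathfrak a_1$ in the unsigned case.*

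A semicircle with the same variance would put this edge at $-\sqrt n$. We also note that the parameters $\mathbf p=(0.8,0.7)$ simulated in [1] give $Z\approx0.116$, so they lie in the condensed phase.

Our last theorem holds in every dimension.

**Theorem 7.** *Fix $d\ge2$, and let $\mathbf p=\mathbf p(n)$ satisfy $(\log n)/n\ll q\ll1$. In either symmetry class,*
$$\frac{\lambda_1}{\sqrt{dnq}}\to2\qquad\text{and}\qquad\frac{\lambda_{\min}}{\sqrt{dnq}}\to-2$$
*in probability. With high probability, the discarded eigenvalues are at least $(1-o(1))nq$.*

This covers the regime of Result 1 once $np_d\gg\log n$, and clique complexes with $(\log n)/n\ll p^d\ll1$. It replaces the constant $2d$ of Garland's method by the sharp constant $2\sqrt d$.

We do not determine the fluctuations when $Z\le0$, the value of $c_n$, or the edge of dense complexes with $d\ge3$.

### 2.2. Technical difficulties and proof strategy

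There are three difficulties.

(i) The centering in [1] uses the randomness of the top cells, which is absent in a clique complex.

(ii) For $d=2$ and $p_2=1$, the matrix is a compression of $W\otimes I+I\otimes W$, up to scaling and the mean. The compressing projection is built from the same variables as $W$.

(iii) The relative accuracy needed for Theorem 5 is $o(n^{-2/3})$. The natural corrections have order $n^{-1/2}$ or larger.

**Proof Strategy.** We let the matrices act on random vectors whose entries are polynomials in the $\chi_\tau$. In an orthonormal basis of *shapes*, they become weighted adjacency operators plus small corrections. For matrices with independent entries, this use of polynomial spaces, with the splitting according to whether a vertex is new, appears in Fang [5] and Meller [15]. Expansions in shapes are also familiar from graph matrices [2].

For $d=2$, the limiting graph is a tree of quadrants. This gives an exact factorization of the limiting operator, from which $z_*$ and $Z$ can be read off. We then show that the leading correction acts as a scalar near the edge. The outcome is a pair of approximate identities between the resolvent of the complex and that of $W\otimes I+I\otimes W$, which match their eigenvalues one by one.

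**Outline of the paper.** Section 3 introduces shapes, and Section 4 proves Theorem 7. Section 5 analyses the limiting operator for $d=2$, and Section 6 controls the corrections. Theorems 4 and 5 are proved in Section 7.

### 2.3. Notations and conventions

(i) All spaces are real. Between operators, $O(\cdot)$ refers to the operator norm.

(ii) "With high probability" (whp) means with probability tending to one.

(iii) $\xi_\tau=(\chi_\tau-p_\tau)/\sqrt{p_\tau(1-p_\tau)}$ when $p_\tau<1$, and $\xi_S=\prod_{\tau\in S}\xi_\tau$.

(iv) Constants depend only on $d$ in Sections 3 and 4. Afterwards they may depend on $p_1,p_2$.

## 3. Combinatorial objects and Preliminary lemmas

In this section $d\ge1$ and $nq\gg\log n$. By Chernoff's bound, whp all cells of dimension at most $d-2$ have degree $1+o(1)$ times its mean. In particular, $(d-2)$-cells have degree $(1+o(1))nq/r$. It follows that $|Y^{d-1}|\sim\mathbb E|Y^{d-1}|$ and $\rho=o(|Y^{d-1}|)$, where $Y^{d-1}$ is the set of $(d-1)$-cells.

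For a move $u\to w$ from $\sigma$ to $\sigma'$, let $\mathcal T=\{\tau:\{u,w\}\subseteq\tau\subseteq\sigma\cup\sigma'\}$. If $\sigma,\sigma'\in Y$, set
$$B(\sigma,\sigma')=\prod_{\tau\in\mathcal T}\chi_\tau-r,\qquad K(\sigma,\sigma')=1.$$
Set $K(\sigma,\sigma)=d$, and let all other entries vanish. Then
$$A=B+r(K-d),\qquad K=\partial^t\partial\ \text{ on each symmetry class}.\tag{3.1}$$

Consider random functions on the ordered $(d-1)$-cells of $Y$, with inner product $\mathbb E\sum_\sigma f(\sigma)f'(\sigma)$. An orthonormal basis is given by
$$\mathbb P(\sigma\in Y)^{-1/2}\,\mathbf 1(\sigma\in Y)\,\xi_S\,\delta_\sigma,$$
where $S$ is a family of sets $\tau\not\subseteq\sigma$ with $p_\tau<1$. We call the members of $S$ its cells.

**Definition 8.** For a pair $(\sigma,S)$, the entries of $\sigma$ are the *heads*, the vertices $1,\dots,d$ are *pinned*, and $|S|$ is the *degree*. A vertex is *active* if it is a head, is pinned, or lies in a cell of $S$. Let $v$ be the number of active vertices. Two vertices are *neighbours* if they lie in a common cell of $S$. A *shape* is a pair $(\sigma,S)$ up to relabelling of the unpinned vertices. It is *good* if every head is pinned or lies in a cell of $S$.

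Normalized sums over relabellings identify the shapes having $v\le n$ with an orthonormal basis of the relabelling-invariant functions. Let $\mathcal F$ be the Hilbert space spanned by all shapes. Let $e_0$ be the shape with $\sigma=(1,\dots,d)$ and $S=\emptyset$. Let $Q$ project onto the good shapes, and let the diagonal operator $E$ count the heads that are unpinned and lie in no cell. Thus $Q$ projects onto $\ker E$.

Write $\varpi_\tau(S)=\sqrt{1-p_\tau}$ if $\tau\in S$, and $\varpi_\tau(S)=\sqrt{p_\tau}$ otherwise.

**Definition 9.** A *step* $V_{i,T}$ moves the head $u=\sigma_i$ to an inactive vertex $w$ and adds to $S$ a family $T$ of subsets of $\sigma\cup\{w\}$. All members of $T$ contain $u$, and at least one contains $w$. Its weight is
$$\varpi(T)=\prod_{u\in\tau\subseteq\sigma\cup\{w\}}\varpi_\tau(T).$$
Put $\ell_i=\sum_T\varpi(T)V_{i,T}$ and $\ell=\sum_i\ell_i$.

A head can *retreat*, that is, undo a step, exactly when it is unpinned and has exactly one neighbour that is not a head. This neighbour is $u$, and $T$ consists of the cells inside $\sigma\cup\{w\}$. Hence, for fixed $i$, the $V_{i,T}$ are isometries with orthogonal ranges, and $\ell_i^*\ell_i=\sum_T\varpi(T)^2=1-r$. Steps preserve goodness.

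**Lemma 10.** *Let $1\le m\le nq$ and $m=o(n)$. On shapes of degree at most $m$,*
$$B=\sqrt{nq}\,(\ell+\ell^*)+B^\to+(B^\to)^*+O(m\sqrt{q/n}),\qquad\|B^\to\|\le C\sqrt m .$$
*The operator $B^\to$ moves a head to one of its neighbours. It preserves the active vertices and changes only cells inside $\sigma\cup\sigma'$. Its coefficients, between labelled pairs, are bounded by $1$ and depend only on those cells. Moreover,*
$$\frac r{nq}K=E+\mathcal E_K,\qquad\|\mathcal E_K\|\le C\sqrt{\frac{mr}{nq}},\qquad\|Q\mathcal E_KQ\|\le C\frac{mr}{nq}.$$

*Proof.* We use $\mathbb E\chi_\tau=p_\tau$, $\mathbb E\chi_\tau\xi_\tau=\sqrt{p_\tau(1-p_\tau)}$ and $\mathbb E\chi_\tau\xi_\tau^2=1-p_\tau$. For a move $u\to w$, the coefficient of $B$ from $(\sigma,S)$ to $(\sigma',S')$ vanishes unless $S$ and $S'$ agree outside the subsets of $\sigma\cup\sigma'$. In that case it equals
$$\prod_{u\in\tau\subseteq\sigma}\varpi_\tau(S')\prod_{w\in\tau\subseteq\sigma'}\varpi_\tau(S)\ \Big(\prod_{\tau\in\mathcal T}\varpi_\tau(S)\varpi_\tau(S')-r\,\mathbf 1(S\cap\mathcal T=S'\cap\mathcal T)\Big).\tag{3.2}$$
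The bracket vanishes unless $\mathcal T$ meets $S$ or $S'$.

If $w$ is inactive before the move, the move is therefore a step, with coefficient $\sqrt q\,\varpi(T)$. Summing over $w$ gives $\sqrt q\,\ell\sqrt{n-v}$. Moves after which $u$ is inactive give the adjoint. Since $v\le Cm$, replacing $\sqrt{n-v}$ by $\sqrt n$ costs $O(m\sqrt{q/n})$.

The remaining moves preserve the active set, and $u,w$ are neighbours before or after the move. Let $B^\to$ collect the moves in which they are neighbours before, with a factor $1/2$ if they also are afterwards. A matrix with entries bounded by $1$ has squared norm at most
$$\max_{\alpha'}\sum_{\alpha\to\alpha'}\operatorname{outdeg}(\alpha),$$
by Cauchy–Schwarz. Here this is at most $C\sum_u(1+\deg_{S'}u)\le Cm$, where $u$ runs over the active vertices and $\deg_{S'}u$ counts its neighbours.

For $K$, the bracket in (3.2) is replaced by the indicator. Moves with $w$ inactive before and $u$ inactive after contribute $(n-v)(q/r)E$. Moves with $w$ inactive before and $u$ active after have coefficients at most $\sqrt{q/r}$, out-degree at most $Cn$ and in-degree at most $Cm$. They contribute an operator of norm at most $C\sqrt{nmq/r}$ whose range is orthogonal to the good shapes. The reversed moves give its adjoint. All other terms have norm at most $Cm$. ∎

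The next lemma carries estimates on $\mathcal F$ back to the random matrices.

**Lemma 11.** *Let $M$ be a symmetric random matrix that commutes with relabellings and raises degrees by at most $k$.*

*(i) If $\|Mf\|\le a\|f\|$ for all invariant $f$ of degree at most $jk$, then $\mathbb P(\|M\|>ta)\le n^dt^{-2j}$.*

*(ii) Suppose that $M$ preserves the symmetry classes, and that the part of $Me_0$ on shapes with head set $\{1,\dots,d\}$ is $ae_0+o(1)$. Then the normalized trace of $M$ on either class tends to $a$ in probability.*

*Proof.* By symmetry, $\mathbb E\operatorname{Tr}M^{2j}\le n^d\|M^je_0\|^2\le n^da^{2j}$, which gives (i).

For (ii), condition on $\sigma\in Y$. The hypothesis says that $M(\sigma,\sigma)\to a$ in $L^2$, and that $M(\sigma',\sigma)\to0$ in $L^2$ for the other orderings $\sigma'$ of $\sigma$. Now use Markov's inequality and $|Y^{d-1}|\sim\mathbb E|Y^{d-1}|$. ∎

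In particular, whp $\|B\|\le C\sqrt{nq}$.

## 4. Proof of Theorem 7

Since $\binom{d-1}{j-1}\ge\frac1d\binom dj$, we have $r\le q^{1/d}\to0$.

Let $i\ne j$, and apply a step $V_{i,T}$ to a good shape. If $T$ has a cell containing both $\sigma_i$ and $\sigma_j$, then head $j$ is afterwards pinned or has two neighbours that are not heads. So it cannot retreat. The other families $T$ have total squared weight at most $r$. Hence $\|\ell_j^*\ell_iQ\|\le\sqrt r$, and
$$\ell^*\ell Q=dQ+O(\sqrt r).\tag{4.1}$$

Choose $\log n\ll m\ll nq$, and write $\bar B=B/\sqrt{dnq}$ and $\bar K=rK/(nq)$. By (4.1), $\|Q(\ell+\ell^*)Q\|\le2\sqrt d+o(1)$. Also $\|\ell\|\le d$ and $E\ge1-Q$. For fixed large $t$, it follows that
$$\pm d^{-1/2}(\ell+\ell^*)-tE\le2+C/t+o(1).$$
Apply Lemma 10, and then Lemma 11(i) with $j\gg\log n$, after adding a constant to make the operator positive. This gives, whp,
$$\pm\bar B-t\bar K\le2+C/t+o(1).$$
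By (3.1), $A/\sqrt{dnq}=\bar B+\sqrt{nq/d}\,\bar K+o(1)$. The lower sign gives $\lambda_{\min}\ge-(2+o(1))\sqrt{dnq}$. The upper sign, restricted to $\ker K$, which has codimension $\rho$, gives $\lambda_1\le(2+o(1))\sqrt{dnq}$.

Next, $\ell^*e_0=0$, and (4.1) gives $\ell^*\ell^ke_0=d\ell^{k-1}e_0+o(1)$. So $\bar B^ke_0$ is asymptotically a combination of the vectors $\ell^je_0$, and the coefficient of $e_0$ is the number of Dyck paths of length $k$. For $j\ge1$, every shape in $\ell^je_0$ has an unpinned head. By Lemma 11(ii), the spectral measure of $\bar B$ converges to $\mu_{sc}$. Since $\rho=o(|Y^{d-1}|)$, interlacing shows that both bounds are attained.

Finally, the nonzero eigenvalues of $K$ are those of $\partial\partial^t=\Delta\pm A'$. Here $\Delta$ is the degree matrix of the $(d-2)$-cells, and $A'=B'+r'(K'-d+1)$ is the adjacency matrix of the $(d-1)$-skeleton. Whp $\Delta=(1+o(1))nq/r$ and $\|B'\|\le C\sqrt{nq/r}$. In the unsigned case the sign is $+$ and $K'\ge0$. In the signed case $K'$ vanishes on the range of $\partial$. In both cases the nonzero eigenvalues of $K$ are at least $(1-o(1))nq/r$, and (3.1) gives the last assertion. ∎

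## 5. The limiting operator in dimension two

From now on $d=2$ and $p=p_1$. We write the heads as $(u,x)$, and $\mathsf S$ denotes the operator that exchanges them.

### 5.1. Two independent heads

On our symmetry class, the matrix $H=W\otimes I+I\otimes W$ has eigenvalues $h_k$ and eigenvectors $\Psi_k$. To treat it we use *extended shapes*, in which the heads may coincide and $S$ may contain the edge $ux$. They stand for the functions $\xi_S\delta_{(u,x)}$ on $[n]^2$ and span a space $\widehat{\mathcal F}$. Lemma 11(i) holds in this space with the same proof.

We regard $\mathcal F$ as a coordinate subspace of $\widehat{\mathcal F}$. Extension of a function by zero is a different map, namely the isometry
$$\iota(u,x,S)=\sqrt p\,(u,x,S)+\sqrt{1-p}\,(u,x,S\cup\{ux\}).$$

Let $V_i$ be the isometry of $\widehat{\mathcal F}$ that moves head $i$ to an inactive vertex and adds only the edge traversed. Put
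$$H_\infty=\sum_{i=1}^2(V_i+V_i^*),\qquad H_Q=QH_\infty Q.$$
Let $N_k$ project onto the range of $V_1^kV_2^k$. This is spanned by the shapes whose heads have disjoint *bare tails* of length $k$. Note that $N_1\le Q$.

We call the connected components of $H_\infty$ *sheets*. Suppose the heads are the two ends of a path of unpinned vertices, possibly of length zero, that meets no other cell. Then $V_1=V_2$, and the sheet is a half-line. On all other shapes, $V_1V_2=V_2V_1$ and $V_1^*V_2=V_2V_1^*$, so the sheet is a quadrant $\mathbb N^2$. The Green function of a quadrant at its corner is $g$.

For $0<\delta<1$, set
$$R=\delta(4+\delta-H_\infty)^{-1},\qquad R_Q=\delta\,Q(4+\delta-H_Q)^{-1}Q.$$

**Lemma 12.** *For $k\ge1$,*
$$\|(1-N_k)R\|\le C(k\sqrt\delta)^{3/2},\qquad\|(1-N_k)R^{1/2}\|\le Ck\sqrt\delta,$$
*and the same bounds hold for $R_Q$. Moreover, $R=R_Q+O(\sqrt\delta)$ and $R\iota=\sqrt p\,R_Q+O(\sqrt\delta)$.*

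*Proof.* The Green function of $\mathbb N$ at $2+t$, for $t\ge\delta/2$, is at most $(1+\min(a,a'))e^{-c\sqrt\delta|a-a'|}$. On a quadrant, diagonalize the second coordinate. The Hilbert–Schmidt norm of the rows $a<k$ and the trace of the block $a,a'<k$ give the two bounds for this strip. The other strip and the half-lines are treated in the same way. Since $0\le R_Q\le R$ entrywise, the bounds pass to $R_Q$.

We have $R_Q=RQ-\delta^{-1}R(1-Q)H_\infty R_Q$. Also $1-Q\le1-N_1$ and $(1-Q)H_\infty N_2=0$. Hence $R-R_Q=O(\sqrt\delta)$. The last claim follows because a shape containing the edge $ux$ is orthogonal to the range of $N_1$. ∎

### 5.2. A factorization

Define
$$B_\infty=\frac{\sqrt{nq}}\nu\,Q(\ell+\ell^*)Q=pH_Q+L+L^*.$$
By Definition 9, the step $V_i$ has weight $p$ here. The operator $L$ collects the other steps. For each head there is one that adds both the edge traversed and the edge $ux$, with weight $\sqrt{p(1-p)}$. The steps that add the triangle have total squared weight $p\kappa$.

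**Lemma 13.** *The function $z$ is strictly convex. For $\omega>4$, the operator $\mathcal C=p^{-1}(\omega-H_Q)^{-1}L$ on $Q\mathcal F$ satisfies*
$$z(\omega)-B_\infty=p\,(1-\mathcal C)^*(\omega-H_Q)(1-\mathcal C),\qquad\mathcal C^*\mathcal C=\theta^2:=1-\frac{z'(\omega)}p.\tag{5.1}$$
*In particular, $B_\infty\le z_*$.*

*Proof.* Let $\alpha$ be good. Its *child sheets* are the sets $\{V_1^aV_2^b\beta\}$ of the following two kinds.

1. The shape $\beta$ is obtained from $\alpha$ by a step that adds the triangle, and $(a,b)\in\mathbb N^2$.
2. The extended shape $\beta$ is $\alpha$ with the edge $ux$ added, and $(a,b)\ne(0,0)$.

In these shapes, a head with no tail is pinned or has two neighbours that are not heads, because $\alpha$ is good. The only exception is the head that has just stepped in the corner $\beta$ of the first kind. So every retreat leads to a lattice neighbour or to $\alpha$. It follows that child sheets are full components of $H_Q$, and that they are pairwise disjoint as $\alpha$ and the sheet vary.

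The vector $L\alpha$ is supported on the corners of the sheets of the first kind, and on the points $(1,0),(0,1)$ of the sheet of the second kind. By Schur's complement formula, the Green function of the punctured quadrant, evaluated on the sum of these two points, is $\omega-1/g(\omega)$. Therefore
$$L^*(\omega-H_Q)^{-1}L=p(1-p)\Big(\omega-\frac1{g}\Big)+p\kappa g=p\,(z(\omega)-p\omega).\tag{5.2}$$
This shows that $z$ is strictly convex. Expanding the product in (5.1) gives the first identity, and differentiating (5.2) gives the second. ∎

We now evaluate $g(4)$ and $g'(4)$. The moments of $\mu_{sc}*\mu_{sc}$ of order $2k$ are the products $\mathrm{Cat}_k\mathrm{Cat}_{k+1}$ of Catalan numbers. Put $t_k=16^{-k}\mathrm{Cat}_k\mathrm{Cat}_{k+1}$ and $y_k=4(k+1)(k+2)t_k$. Then
$$y_k-y_{k+1}=(4k+5)t_k,\qquad(k+1)y_{k+1}-ky_k=3(k+1)t_k,$$
while $y_0=8$ and $ky_k\to16/\pi$. Summing gives $g(4)=\frac14\sum t_k=2-\frac{16}{3\pi}$ and $-g'(4)=\frac1{16}\sum(2k+1)t_k=\frac2\pi-\frac12$. This proves (2.1).

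Suppose now that $Z>0$ and $\omega=4+\delta$, with $\delta$ small. Then $\theta^2\le1-Z/p<1$, so $U=(1-\mathcal C)^{-1}$ is bounded uniformly in $\delta$. The density of $\mu_{sc}*\mu_{sc}$ vanishes quadratically at $4$, which gives $z''(4+\delta)=O(\log(1/\delta))$. By (5.2), $\mathcal C^*R_Q\mathcal C=\delta z''(\omega)/(2p)$. We also have $U-1=\mathcal CU$ and $(1-\theta^2)U^*U=U+U^*-1$. Hence
$$R_Q^{1/2}U=R_Q^{1/2}+O(\delta^{2/5}),\qquad R_Q^{1/2}U^*UR_Q^{1/2}=\frac pZR_Q+O(\delta^{2/5}).\tag{5.3}$$

## 6. Finite-size corrections

### 6.1. Removing the large eigenvalues

Put $\widehat B=B/\nu$, $\widehat K=K/(np)$ and $b_n=rnp/\nu\asymp\sqrt n$, so that $(A+2r)/\nu=\widehat B+b_n\widehat K$. Let $\phi_0(t)=(1-t)^2(1-t/2)^2$. Let $\phi_1$ be a polynomial with values $0,1,\frac12$ at $0,1,2$. Define
$$\widetilde B=\phi_0(\widehat K)\big(\widehat B-b_n^{-1}\widehat B\phi_1(\widehat K)\widehat B\big)\phi_0(\widehat K),$$
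and let $\Pi$ project onto $\ker K$.

**Lemma 14.** *Whp, $\widetilde B=\Pi\widetilde B\Pi+O(n^{-1}\log n)$, and the numbers $(\lambda_k+2r)/\nu$ agree in order with the eigenvalues of $\Pi\widetilde B\Pi$ on $\ker K$ up to $O(n^{-1}\log n)$. Moreover, $\Pi\Phi_k=\Phi_k+O(n^{-1/2})$, and $\Pi\Phi_k$ solves the corresponding eigenvalue equation of $\widetilde B$ up to $O(n^{-1}\log n)$.*

*Proof.* The nonzero eigenvalues of $K$ are those of the Laplacian or signless Laplacian of $\mathcal G(n,p)$. Whp all degrees are $np+O(\sqrt{n\log n})$ and $\|W\|=O(1)$. So the nonzero eigenvalues of $\widehat K$ lie within $O(\sqrt{\log n/n})$ of $\{1,2\}$. Thus $\phi_0(\widehat K)=\Pi+O(n^{-1}\log n)$, and $\phi_1(\widehat K)$ is within $O(\sqrt{\log n/n})$ of the pseudo-inverse of $\widehat K$. Also $\|\widehat B\|\le C$ whp.

For bounded $t$, the block of $\widehat B+b_n\widehat K-t$ on $(\ker K)^\perp$ is at least $b_n/2$. Its Schur complement on $\ker K$ is $\Pi\widetilde B\Pi-t+O(n^{-1}\log n)$. The eigenvalue statement follows from additivity of inertia, and the eigenvector statement from block elimination. ∎

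### 6.2. Deep shapes

Call a shape *deep* if it arises by steps from a shape $V_1^3V_2^3\gamma$. Let $D$ project onto the deep shapes. Then $N_3\le D\le Q$, and steps preserve deepness.

List the positions of the two heads backwards in time, down to the first new vertices of the two tails. This gives disjoint *rails* $u_0=u,u_1,\dots,u_a$ and $x_0=x,x_1,\dots,x_b$ of unpinned vertices, with $a,b\ge2$. Consecutive rail vertices are neighbours. Every other adjacency at some $u_i$ with $i<a$, or some $x_j$ with $j<b$, is a *rung* $u_ix_j$ with $i\le a-2$ and $j\le b-2$. A rung joins two simultaneous positions of the heads. So rungs do not cross: there are no rungs $u_ix_j$ and $u_{i'}x_{j'}$ with $i<i'$ and $j>j'$. It is clear from the rails that a retreat from a deep shape gives a good shape.

**Lemma 15.** *The operator $DB^\to D$ is bounded on $\mathcal F$.*

*Proof.* Consider a move $u\to w$ of $B^\to$ between labelled deep shapes $\alpha$ and $\alpha'$, with other head $x$. Let $\Gamma,\Gamma'$ be their neighbour graphs. These agree except on pairs inside $\{u,w,x\}$. Once $u$ and $w$ are known, each shape determines the other up to boundedly many choices. So it suffices to show that $\alpha$ leaves boundedly many choices for $w$, and $\alpha'$ boundedly many for $u$. Rails are labelled as in $\alpha$, so $w=u_1$ or $w=x_j$ with $j\ge1$.

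The *thread* is the path in $\Gamma'-w$ that starts at $x$ and continues while there is exactly one way to go on without backtracking. Let $y$ be its last vertex. The rails of $\alpha'$ give two facts.

(a) In $\Gamma'$, a non-head neighbour of a head has itself a non-head neighbour.

(b) All neighbours of $w$ in $\Gamma'$, except its successor on its rail, lie on the thread.

*Choices for $w$.* Suppose $w=x_j$ and $u$ has a neighbour $x_i$ with $1\le i\le j-2$. Then the thread stops at $x_i$ or earlier. It misses both neighbours $x_{j\pm1}$ of $w$, contradicting (b). So $w$ is $u_1$ or one of the first two neighbours of $u$ among $x_1,x_2,\dots$

*Choices for $u$ when $w=x_j$.* Since rungs do not cross, the path $I=\{x_0,\dots,x_{j-1}\}$ has no outside neighbours other than $u$ and $w$.

Suppose $u$ had no $\Gamma'$-neighbour in $I$. Then $I$ would contain the rail of $x$ in $\alpha'$, and $x_{j+1}$ would be the successor of $w$. So $wx_{j-1}$ would be a rung of $\alpha'$. This is impossible, as that rail cannot continue past $x_{j-1}$.

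Let $x_i$ be the first $\Gamma'$-neighbour of $u$ in $I$. If $i<j-1$, then $y=x_i$ has degree at most $3$ in $\Gamma'-w$, and $u$ is one of its neighbours. If $i=j-1$, then $u$ follows $x_i$ on the thread. In that case $x_i$ is either $x$ or the first neighbour of $w$ after $x$ on the thread.

*Choices for $u$ when $w=u_1$.* The vertex $u$ stays active, so it has a neighbour in $\Gamma'$. By (a), it has a neighbour $x_i$ with $i\ge1$; take $i$ minimal. If $u$ is adjacent to $x$ in $\Gamma'$, then $y=x$, which has degree $2$ in $\Gamma'-w$. Otherwise $y=x_i$. In both cases $u$ is adjacent to $y$.

If $y$ has degree greater than $3$ in $\Gamma'-w$, then $y=x_i$ has a rung to some $u_k$ with $k\ge2$. So $u$ has no rung beyond $x_i$ and is a leaf of $\Gamma'-w$. It is the only leaf adjacent to $y$ off the thread, because $x_{i+1}$ and the $u_k$ have successors on their rails.

Altogether there are at most six choices for $u$. ∎

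Define the bounded operators $\Lambda^\to=(\sqrt n/\nu)DB^\to D$ and $\Lambda=\Lambda^\to+(\Lambda^\to)^*$. They do not depend on $n$.

**Lemma 16.** *Let $m=o(n)$ and $\eta=\sqrt{m/n}$. After compression to degree at most $m$,*
$$\widetilde B=B_\infty+n^{-1/2}\Lambda+\mathcal E,\qquad H=H_\infty+\mathcal E',$$
*where $\|\mathcal E\|,\|\mathcal E'\|\le C\eta$ and $\|D\mathcal ED\|,\|N_3\mathcal E'N_3\|\le C\eta^2$.*

*Proof.* By Lemma 10, $\widehat K=E+\mathcal E_K$. Since $EQ=0$, expanding the polynomial gives $\phi_0(\widehat K)=Q+\mathcal E_0$, with $\mathcal E_0=O(\eta)$ and $Q\mathcal E_0Q=O(\eta^2)$. Together with Lemma 10 for $B$, this bounds $\mathcal E$.

The range of $(\ell+\ell^*)D$ consists of good shapes, so $(1-Q)\widehat BD=O(\eta)$. It follows that $D\mathcal E_0\widehat BD=O(\eta^2)$ and $\phi_1(\widehat K)\widehat B\phi_0(\widehat K)D=O(\eta)$. As $b_n^{-1}=O(\eta)$, we obtain $D\widetilde BD=D\widehat BD+O(\eta^2)$. This is the bound on $D\mathcal ED$.

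For $H$, a move $u\to w$ multiplies by $n^{-1/2}\xi_{uw}$. As in Lemma 10, the moves that change the active set give $H_\infty+O(\eta^2)$, and the others have norm $O(\eta)$. Among the latter, take one with $uw\in S$ that starts in the range of $N_3$. The edge $uw$ must be kept for $u$ to stay active. The new head then lies in two edges, so the result is orthogonal to the range of $N_3$. The remaining moves are adjoints of moves with $uw\in S$. ∎

### 6.3. The leading correction is a scalar near the edge

**Lemma 17.** *Let $Z>0$ and $\omega=4+\delta$, with $\delta$ small. There is a number $c=O(1)$ such that, on the chosen symmetry class,*
$$\|R_QU^*(\Lambda-c)UR_Q\|\le C\delta^{3/10},\qquad\|R_Q^{1/2}U^*(\Lambda-c)UR_Q^{1/2}\|\le C\delta^{1/4}.$$

*Proof.* Fix an integer $s\ge2$ and put $J=10s$.

**Step 1: truncation.** On each child sheet, the coefficients of $\mathcal C\alpha$ are a bounded multiple of the Green function of the quadrant from its corner to $(a,b)$. This Green function is largest at $\omega=4$. By reflection, it is then a mixed second difference of the potential kernel of $\mathbb Z^2$. That kernel equals $\frac2\pi\log|x|+\mathrm{const}+O(|x|^{-2})$ [11, Theorem 4.4.4]. So the coefficients are $O((1+a+b)^{-2})$.

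Let $\mathcal C_t$ be the part of $\mathcal C$ that adds at most $t$ vertices. Then $\|\mathcal C_t\|\le\theta$ and $\|\mathcal C-\mathcal C_t\|\le C/t$. The operator $U_s=1+\sum_{k\ge1}(\mathcal C_{s/k})^k$ is a linear combination of words of at most $s$ steps, and
$$\|U-U_s\|\le\sum_k k\theta^{k-1}\frac{Ck}{s}\le\frac Cs.$$

**Step 2: translation invariance.** Let $F=U_s^*\Lambda^\to U_s$. We claim that
$$N_JFN_J=N_J\big(P_0(V_1,V_2)+P_1(V_1,V_2)\mathsf S\big)N_J,\tag{6.1}$$
where $P_0,P_1$ are real Laurent polynomials of degree at most $J$ in each variable, and negative powers denote adjoints. The projections $D$ in $\Lambda^\to$ may be dropped here, since the range of $U_sN_J$ is deep.

Let $\mathsf w,\mathsf w'$ be words of at most $s$ steps, and let $\gamma$ be any extended shape. The shape $\mathsf wV_1^JV_2^J\gamma$ is obtained by gluing to the heads of $\gamma$ a pattern that does not depend on $\gamma$. The pattern consists of two bare paths of length $J$ and at most $s$ further vertices. Its *top* consists of these further vertices and the last $s+3$ vertices of each path. The top has at most $3s+6<J$ vertices, and it is joined to the rest through two exit vertices.

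Apply a move of $B^\to$, followed by the retreats in $(\mathsf w')^*$. The move takes a head to a neighbour. So these operations alter only the top, with coefficients that do not depend on $\gamma$.

Every remaining vertex of the top is still connected, within the top, to a head or to an exit. Indeed, after the move, the vertex vacated by the head keeps a neighbour, and every other non-head vertex keeps its rail. Retreats preserve this property.

Suppose the result is in the range of $N_J$. The two bare tails of its heads are longer than the top, so they leave it through the two exits. By the connectivity just noted, they exhaust the top. The result is therefore $V_1^{J+j}V_2^{J+k}\gamma$ or $V_1^{J+j}V_2^{J+k}\mathsf S\gamma$, with $|j|,|k|\le3s+6$. This proves (6.1).

On the quadrants of $e_0$ and $\mathsf Se_0$, the blocks of (6.1) are Toeplitz operators with symbols $P_0$ and $P_1$. Hence both symbols are bounded on the torus by $\|F\|\le C$.

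**Step 3: comparison with a scalar.** On our class $\mathsf S=\pm1$. Put $P=P_0\pm P_1$ and $a_s=2P(1,1)$. Extend each sheet to $\mathbb Z^2$ or $\mathbb Z$, so that the $V_i$ become commuting unitaries. On real vectors, the quadratic form of $P$ depends only on the even function $\operatorname{Re}P$. Bernstein's inequality gives
$$|\operatorname{Re}P(e^{i\varphi_1},e^{i\varphi_2})-P(1,1)|\le Cs^2(4-2\cos\varphi_1-2\cos\varphi_2).$$
Together with Steps 1 and 2, this shows that for $f\in Q\mathcal F$ in the class,
$$\big|\langle Uf,\Lambda Uf\rangle-a_s\|f\|^2\big|\le C\Big(\frac{\|f\|^2}s+\|f\|\,\|(1-N_J)f\|+s^2\langle f,(4-H_\infty)f\rangle\Big).$$

Let $\|f'\|=1$. First take $f=R_Qf'$ and $s=\lceil\delta^{-3/10}\rceil$. Then take $f=R_Q^{1/2}f'$, with $s'=\lceil\delta^{-1/4}\rceil$ in place of $s$. In both cases $\langle f,(4-H_\infty)f\rangle\le\delta$, and Lemma 12 gives
$$\|R_Q(U^*\Lambda U-a_s)R_Q\|\le C\delta^{3/10},\qquad\|R_Q^{1/2}(U^*\Lambda U-a_{s'})R_Q^{1/2}\|\le C\delta^{1/4}.$$
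Since $\|R_Q\|=1$ on the class, these imply $|a_s-a_{s'}|\le C\delta^{1/4}$. Take $c=Za_s/p$ and use (5.3). ∎

## 7. Proofs of Theorems 4 and 5

### 7.1. The case $Z>0$

We work on the chosen symmetry class, with
$$\delta=n^{-5/8},\qquad m=\lceil n^{5/16}\log^4n\rceil,\qquad\varepsilon=\frac{\eta^2}\delta\asymp n^{-1/16}\log^4n.$$
Let $c$ be as in Lemma 17, and put $\zeta=z(4+\delta)+cn^{-1/2}$. Consider the random matrices
$$X=Z\delta\,(\zeta-\widetilde B)^{-1},\qquad X'=\delta\,(4+\delta-H)^{-1},$$
where $X$ is extended by zero to $\mathbb R^n\otimes\mathbb R^n$.

**Proposition 18.** *Whp, $X$ and $X'$ are positive semidefinite with norm $O(1)$, and*
$$XX'^2X=ZX^4+O(\varepsilon),\qquad X'X^2X'=ZX'^4+O(\varepsilon).\tag{7.1}$$

*Proof.* Extend $\mathcal E$ and $\mathcal E'$ by zero above degree $m$. Set
$$\mathbf B=B_\infty+n^{-1/2}\Lambda+\mathcal E,\qquad\mathbf H=H_\infty+\mathcal E'.$$
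These deterministic operators agree with $\widetilde B$ and $H$ on invariant vectors of degree at most $m-O(1)$. We first prove (7.1) for them.

By (5.1), on $\mathcal F$,
$$G:=(z(4+\delta)-B_\infty)^{-1}=\frac1{p\delta}UR_QU^*+\frac{1-Q}{z(4+\delta)}.$$
Steps preserve deepness, so $(1-D)U=(1-D)U(1-D)$. Since $1-D\le1-N_3$, Lemma 12 gives
$$\|G\|\le C/\delta,\qquad\|(1-D)G\|\le C\delta^{-1/4},\qquad\|(1-D)G^{1/2}\|\le C.$$
We have $\zeta-\mathbf B=G^{-1}-\mathcal V$, where $\mathcal V=n^{-1/2}(\Lambda-c)+\mathcal E$. Split $\mathcal E=D\mathcal ED+(1-D)\mathcal E+D\mathcal E(1-D)$. Lemmas 16 and 17 give
$$\|G^{1/2}\mathcal VG^{1/2}\|\le C\big(n^{-1/2}\delta^{-3/4}+\eta\delta^{-1/2}+\eta^2\delta^{-1}\big)\le C\sqrt\varepsilon,$$
$$\delta\|G\mathcal VG\|\le C\big(n^{-1/2}\delta^{-7/10}+\eta\delta^{-1/4}+\eta^2\delta^{-1}\big)\le C\varepsilon.$$
By convexity, $G^{-1}\ge Z\delta$. The first bound therefore gives $\mathbf B\le\zeta-Z\delta/2$. The two bounds and the Neumann series give $\delta(\zeta-\mathbf B)^{-1}=\delta G+O(\varepsilon)$. The same argument, with $N_3$ in place of $D$, gives $\mathbf H\le4+\delta/2$ and $\delta(4+\delta-\mathbf H)^{-1}=R+O(\varepsilon)$.

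Put $\mathcal U=\sqrt{Z/p}\,\iota U$. Write $\approx$ for equality up to $O(\varepsilon)$, and note that $\delta^{2/5}\ll\varepsilon$. By the above, the analogues $\mathbf X,\mathbf X'$ of $X,X'$ satisfy
$$\mathbf X\approx\mathcal UR_Q\mathcal U^*,\qquad\mathbf X'\approx R\approx R_Q.$$
By (5.3) and Lemma 12,
$$R_Q\,\mathcal U^*\mathcal U R_Q\approx R_Q^2,\qquad R\,\mathcal U\approx\sqrt Z\,R_Q.$$
Hence $\mathbf X'\mathbf X\approx\sqrt Z\,R_Q^2\,\mathcal U^*$, and so
$$\mathbf X\mathbf X'^2\mathbf X\approx Z\,\mathcal UR_Q^4\,\mathcal U^*\approx Z\mathbf X^4,\qquad\mathbf X'\mathbf X^2\mathbf X'\approx ZR_Q^4\approx Z\mathbf X'^4.$$

It remains to transfer these relations. Let $k=\lceil\delta^{-1/2}\log^2n\rceil$, so that $k\log n=o(m)$. The Chebyshev polynomial of degree $k$ for the interval $[-C,\zeta-Z\delta/2]$ has norm at most $1$ at $\mathbf B$. By Lemma 11(i) with $j=\lceil2\log n\rceil$, whp it has norm at most $e$ at $\widetilde B$. This forces $-2C\le\widetilde B\le\zeta-Z\delta/4$. Likewise $-2C\le H\le4+3\delta/4$.

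On these intervals, the two rescaled resolvent functions are within $n^{-1}$ of polynomials of degree $k$, by their Chebyshev expansions. Substitute these polynomials and apply Lemma 11(i) again. This gives (7.1). ∎

*Proof of Theorem 5, and of Theorem 4 for $Z>0$.* The left sides of (7.1) are $M^tM$ and $MM^t$ for $M=X'X$, so they have the same eigenvalues. Hence the ordered eigenvalues of $X^4$ and $X'^4$ differ by $O(\varepsilon)$.

By Result 3, for fixed $k$ the variable $n^{2/3}(h_k-4)$ is tight. So the $k$-th eigenvalue $\delta/(4+\delta-h_k)$ of $X'$ tends to $1$. Writing $\widetilde\lambda_k$ for the $k$-th largest eigenvalue of $\widetilde B$, we get
$$\zeta-\widetilde\lambda_k=Z(4+\delta-h_k)+O(\delta\varepsilon).$$
We have $z(4+\delta)=z(4)+Z\delta+O(\delta^2\log n)$ and $\nu\delta\varepsilon=O(n^{-3/16}\log^4n)$. Lemma 14 now gives the expansion in Theorem 5, with $c_n=c\nu n^{-1/2}-2r$. The error is $o(\nu n^{-2/3})$, so Result 3 gives the convergence in distribution. Since $z_*=z(4)$ when $Z>0$, we also obtain $\lambda_k/\nu\to z_*$.

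The top points of the Airy$_1$ process have a joint density, so their pairwise sums are almost surely distinct. Thus the top gaps of $X^4$ and $X'^4$ have order $n^{-2/3}/\delta=n^{-1/24}\gg\varepsilon$ in probability. By (7.1), Lemma 14 and the Davis–Kahan theorem, the $k$-th right and left singular vectors of $M$ are $\Phi_k+o(1)$ and $\Psi_k+o(1)$, up to sign. The singular value is $\sqrt Z+o(1)$. Therefore
$$X'X\Phi_k=\pm\sqrt Z\,\Psi_k+o(1).$$
Take the inner product with $\Psi_l$, and use $X\Phi_k=\Phi_k+o(1)$ and $X'\Psi_l=\Psi_l+o(1)$. This gives $\langle\Phi_k,\Psi_l\rangle^2\to Z\,\mathbf 1(k=l)$. ∎

### 7.2. The case $Z\le0$

*Proof of Theorem 4 for $Z\le0$.* Here $z$ attains its minimum at a point $\omega_*\ge4$ with $z'(\omega_*)=0$. Take $m=\lceil\log^2n\rceil$. Lemmas 13, 16 and 11(i) give $\widetilde B\le z_*+o(1)$ whp.

The component of $e_0$ for $B_\infty$ consists of the quadrant of $e_0$ and its iterated child sheets. In it, only $e_0$ has both heads pinned. By Lemmas 16 and 11(ii), the spectral measure of $\widetilde B$ converges in probability to the spectral measure of $B_\infty$ at $e_0$. Since $\mathcal C^*e_0=0$, (5.1) gives
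$$\langle e_0,(z(\omega)-B_\infty)^{-1}e_0\rangle=\frac{g(\omega)}p\qquad(\omega>\omega_*).$$
The derivative of this Stieltjes transform with respect to $z$ is $g'/(pz')$, which diverges as $\omega\downarrow\omega_*$. So $z_*$ lies in the support of the limit. With Lemma 14, this gives $\lambda_k/\nu\to z_*$.

For the eigenvectors, let $\omega>\omega_*$ and $f\in Q\mathcal F$. By (5.1),
$$\|(1-\mathcal C)f\|^2\le\frac{z(\omega)-z_*}{p(\omega-4)}\|f\|^2+\frac{\langle f,(z_*-B_\infty)f\rangle}{p(\omega-4)}.$$
The first coefficient tends to $0$ as $\omega\downarrow\omega_*$. The range of $L$ is orthogonal to that of $N_1$, so Lemma 12 gives $\|R_Q\mathcal C\|\le C_\omega\delta^{3/4}$. The same lemma gives $R\iota=\sqrt p\,R_Q+O(\sqrt\delta)$.

Given $\epsilon>0$, choose first $\omega$ and then a fixed small $\delta$. We obtain, on $\mathcal F$,
$$\iota^*R^2\iota\le\epsilon+C_\epsilon(z_*-B_\infty).$$
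Approximate $R^2$ by a fixed polynomial in $H_\infty$, and apply Lemmas 16 and 11(i). Evaluate the resulting matrix inequality at $\Phi_k$, which is an approximate eigenvector of $\widetilde B$ with eigenvalue $z_*+o(1)$. Whp,
$$\|\delta(4+\delta-H)^{-1}\Phi_k\|^2\le3\epsilon.$$
Since $h_l\to4$, we get $\langle\Phi_k,\Psi_l\rangle^2\le4\epsilon$ whp. As $\epsilon$ is arbitrary, the proof is complete. ∎

### 7.3. The lower edge

Conjugation by $(-1)^v$ changes the signs of $B_\infty$ and $H_\infty$. It commutes with $Q$, $D$, $N_k$, $\Lambda$, $\iota$ and $\mathsf S$. After this conjugation, $-\widetilde B$ and $-H$ satisfy Lemma 16 with $-\Lambda$ in place of $\Lambda$. The proofs above therefore apply to the lower edge without further change.

## References

[1] K. Adhikari, K. Kumar and K. Saha, *Semicircle law for multi-parameter random simplicial complexes*, arXiv:2601.05748.

[2] K. Ahn, D. Medarametla and A. Potechin, *Graph matrices: norm bounds and applications*, arXiv:1604.03423.

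[3] A. Costa and M. Farber, *Large random simplicial complexes, I*, J. Topol. Anal. 8 (2016).

[4] R. Dong, *Eigenvalue distribution of the Laplacian on random complexes*, arXiv:2609.31919.

[5] Y. Fang, *Dimension-free spectral norm bound for weighted Rademacher matrices*, preprint (2026).

[6] H. Garland, *$p$-adic curvature and the cohomology of discrete subgroups of $p$-adic groups*, Ann. of Math. 97 (1973).

[7] A. Gundert and U. Wagner, *On eigenvalues of random complexes*, Israel J. Math. 216 (2016).

[8] M. Kahle, *Sharp vanishing thresholds for cohomology of random flag complexes*, Ann. of Math. 179 (2014).

[9] S. Kanazawa and K. D. Trinh, *Central limit theorem for linear eigenvalue statistics of the adjacency matrices of random simplicial complexes*, arXiv:2308.11540.

[10] A. Knowles and R. Rosenthal, *Eigenvalue confinement and spectral gap for random simplicial complexes*, Random Structures Algorithms 51 (2017).

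[11] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*, Cambridge University Press, 2010.

[12] J. O. Lee and K. Schnelli, *Extremal eigenvalues and eigenvectors of deformed Wigner matrices*, Probab. Theory Related Fields 164 (2016).

[13] J. O. Lee and J. Yin, *A necessary and sufficient condition for edge universality of Wigner matrices*, Duke Math. J. 163 (2014).

[14] S. Leibzirer and R. Rosenthal, *Eigenvalues and spectral gap in sparse random simplicial complexes*, arXiv:2202.00349.

[15] R. Meller, *Two-sided estimates for the spectral norm of matrices with independent entries*, arXiv:2612.28522.
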